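# A Robust Estimator with a Non-Robust Algorithm: Outliers and the Proximal Term in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Mohamad and Broniatowski calculate robust divergence-based estimators by a proximal-point extension of the EM algorithm. We ask whether the algorithm is itself robust. For the density power divergence and a two-component Gaussian mixture in dimension $d\ge2$, the answer is negative for every smooth convex choice of the proximal function. If the proximal term is unbounded, $2(d-1)$ outliers can stall the algorithm for any number of iterations. If it is bounded, a fraction $\varepsilon$ of outliers can hold it at distance of order $\sqrt\varepsilon$ from the estimator, and this order is exact. With isotropic random outliers and the proximal term of EM, $O(\log n)$ iterations suffice if and only if the outliers have a first moment. For a tail index $\alpha<1$, the number of iterations is of order $n^{1/\alpha-1}$. In the plane it is asymptotically a weighted mean of the norms of the observations, with an explicit stable limit law. Weighting the proximal term by a power of the model density removes these effects.

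**Index Terms:** EM algorithm, heavy tails, mixture model, proximal-point algorithm, robustness, stable law.

## Introduction

An EM iteration maximizes the log-likelihood penalized by a Kullback–Leibler divergence between the old and new conditional laws of the labels [1], [2]. Tseng [3] allowed other divergences in this proximal term. Al Mohamad and Broniatowski [4], [5] then replaced the log-likelihood by a robust criterion, such as the density power divergence [6]. They gave conditions for the limit points to be stationary, and [5] leaves open the influence of the proximal term on convergence.

In this construction only the criterion is made robust. A remote observation has almost no effect on the criterion, but it keeps its full weight in the proximal term. Since a user stops after finitely many steps, it is natural to ask whether the iterates resist outliers as well as the estimator does.

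With the usual proximal terms they do in dimension one, which is the setting of the simulations in [4], [5]. In higher dimension the hyperplane separating the two classes has to rotate, and it then sweeps across remote observations. The proximal term opposes each of the resulting changes of label. The table summarizes the consequences for $d\ge2$.

| Proximal term | Worst-case outliers | Random outliers, tail index $\alpha<1$ |
|---|---|---|
| Kullback–Leibler (EM) | stalled by $d-1$ points | order $n^{1/\alpha-1}$ iterations |
| Bounded (e.g. Hellinger) | stalled at distance $\sqrt\varepsilon$ | error $k^{-\alpha/(1-\alpha)}$ after $k$ steps, as $n\to\infty$ |
| Weighted (Section III-C) | geometric convergence | geometric convergence |

All of this happens next to the true parameter, where the criterion is smooth and strongly convex uniformly over the contamination.

The local rate of EM is governed by the missing information [1]. Non-asymptotic rates are given in [7], [8], and Li and Vidyashankar [9] study contraction and robust inference for a related divergence-minimization iteration. Heavy-tailed gradient noise in mirror descent is studied in [10]. In our problem the gradients are exact and bounded, and the heavy tails enter through the proximal term. We know of no earlier lower bound or limit law for the running time of the algorithm of [4], [5] under contamination.

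We borrow the three-point inequality of Chen and Teboulle [11]. The limiting dynamics of Section IV is akin to the inverse scale space flows of [12], and stable laws arise from sums of trapping times as in Bouchaud's model [13]. Density weights are a standard robustification device, see [14]–[16].

Section I fixes the setting and Section II gathers the analytical estimates. Section III contains the results valid in every dimension $d\ge2$. Section IV treats the line and the plane, and proves the limit law.

## I. A Description of the Problem

### A. General context and notations

Let $g$ be the standard Gaussian density on $\mathbb R^d$, and let
$$p_\phi(y)=\lambda g(y-\mu_1)+(1-\lambda)g(y-\mu_2).$$
The algorithm does not depend on the parametrization. We use $\phi=(b,\nu,m)\in\mathbb R^{2d+1}$, where
$$b=\mu_1-\mu_2,\qquad m=\frac{\mu_1+\mu_2}2,\qquad \nu=\log\frac\lambda{1-\lambda}-b\cdot m .$$
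The conditional probability of the first label is then $\sigma(\ell_\phi(y))$, with $\sigma(t)=1/(1+e^{-t})$ and $\ell_\phi(y)=b\cdot y+\nu$. We write $b=\rho\omega$ with $\rho=|b|$. Indices on $\phi$ carry over to $b,\nu,\rho,\omega$.

Fix $a>0$. For a probability measure $P$, the density power criterion is
$$F_P(\phi)=\int p_\phi^{1+a}\,dy-\frac{1+a}a\int p_\phi^a\,dP .$$
For an empirical measure $P_n$, its minimizer $\hat\phi_n$ over the parameter set $\Phi$ is the estimator of [6]. The true parameter is $\phi^*$ and the corresponding law is $P^*$.

### B. The algorithm and its proximal term

Define
$$\delta_\psi(t,s)=\sigma(s)\,\psi\Big(\frac{\sigma(t)}{\sigma(s)}\Big)+\sigma(-s)\,\psi\Big(\frac{\sigma(-t)}{\sigma(-s)}\Big),\qquad D_P(\phi,\phi')=\int\delta_\psi(\ell_\phi,\ell_{\phi'})\,dP .$$
A *run* is a sequence satisfying
$$\phi^{k+1}\in\operatorname*{arg\,min}_{\phi\in\Phi}\ F_P(\phi)+D_P(\phi,\phi^k).\tag{1}$$
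For $P=P_n$ this is the one-step algorithm of [4], [5]. Every run satisfies
$$F_P(\phi^{k+1})+D_P(\phi^{k+1},\phi^k)\le F_P(\phi^k).\tag{2}$$
So does the two-step algorithm of [5], which minimizes the same function first over $\lambda$ and then over the means.

We assume throughout:

- **A0.** $\Phi$ is compact, $\phi^*\in\operatorname{int}\Phi$, $b^*\neq0$, and $\Phi$ does not contain the copy of $\phi^*$ with exchanged labels.
- **A1.** $\psi$ is convex and $\mathcal C^2$ on $(0,\infty)$, with $\psi(1)=\psi'(1)=0<\psi''(1)$.

We call the proximal term *bounded* if
$$\|\psi\|:=\psi(0+)+\lim_{t\to\infty}\psi(t)/t<\infty .$$
The choice $\frac12(\sqrt t-1)^2$, used in the simulations of [5], is bounded. The choice $\psi_0(t)=t-1-\log t$, which is that of EM, is not.

The letters $c,C>0$ and $q\in(0,1)$ denote constants which may change from line to line. Unless stated otherwise, they depend only on $a,d,\Phi,\phi^*,\psi$.

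## II. Analytical Discussion about the Criterion and the Proximal Term

### A. The criterion

The function $p_\phi^a(y)$ and each of its derivatives in $\phi$ are bounded on $\Phi\times\mathbb R^d$. Hence, for all probability measures $P'$ and $Q$,
$$\|F_{(1-\varepsilon)P'+\varepsilon Q}-F_{P'}\|_{\mathcal C^2(\Phi)}\le C\varepsilon .\tag{3}$$
For the same reason, an i.i.d. sample from any $P$ gives $F_{P_n}\to F_P$ in $\mathcal C^2(\Phi)$ almost surely. Put $\Delta(P)=\|F_P-F_{P^*}\|_{\mathcal C^2(\Phi)}$.

**Lemma 1.** *There are $\kappa,\Delta_0>0$ and closed balls $B_0\subset B_1\subset B\subset\operatorname{int}\Phi$ centered at $\phi^*$ with the following properties. On $B$, the vector $b$ is nonzero and makes an angle at most $\pi/8$ with $b^*$. Whenever $\Delta(P)\le\Delta_0$:*

*(a) $\kappa I\preceq\nabla^2F_P\preceq\kappa^{-1}I$ on $B$. Moreover, $\{F_P\le\max_{B_0}F_P\}\subset B_1$ and $\{F_P\le\max_{B_1}F_P\}\subset\operatorname{int}B$.*

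*(b) $F_P$ has a unique minimizer $\phi_P$, whose distance to $\phi^*$ is at most half the radius of $B_0$. If also $\Delta(P')\le\Delta_0$, then $|\phi_P-\phi_{P'}|\le|\nabla F_{P'}(\phi_P)|/\kappa$.*

*(c) Let $\omega$ be the direction of a point of $B_1$. Then $F_P$ has a unique minimizer $\phi_P[\omega]$ on $B\cap\{b\in\mathbb R\omega\}$. It lies in $\operatorname{int}B$ and depends continuously on $\omega$ and $F_P\in\mathcal C^2$. The profile $V_P(\omega)=F_P(\phi_P[\omega])-F_P(\phi_P)$ satisfies*
$$c|\omega-\omega_P|^2\le V_P(\omega)\le C|\omega-\omega_P|^2 .$$

*Proof.* The difference $F_{P^*}(\phi)-F_{P^*}(\phi^*)$ is the density power divergence between $p_{\phi^*}$ and $p_\phi$. It is positive for $\phi\ne\phi^*$ by A0 and the identifiability of Gaussian mixtures. Its Hessian at $\phi^*$ is $(1+a)\int p^{a-1}\nabla p\nabla p^\top dy$. This matrix is positive definite, because the partial derivatives of $p_\phi$ are linearly independent when $\mu_1\ne\mu_2$.

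Choose successively $B$, $B_1$, $B_0$ and $\Delta_0$ small enough. This gives (a) and the location of $\phi_P$. The rest of (b) follows from strong convexity.

In (c), the minimizer is interior by (a). It is therefore characterized by the orthogonality of $\nabla F_P$ to the subspace $\{b\in\mathbb R\omega\}$. This condition passes to the limit, which proves continuity. The lower bound on $V_P$ follows from strong convexity. For the upper bound, evaluate $F_P$ at $(\rho_P\omega,\nu_P,m_P)$ when $\omega$ is near $\omega_P$, and use the boundedness of $F_P$ otherwise. ∎

We say that $P$ is *near the model* if $\Delta(P)\le\Delta_0$. By (3) and (b), a small fraction $\varepsilon$ of arbitrary outliers moves the estimator by at most $C\varepsilon$.

### B. The proximal term

Let $A(t)=\log(2\cosh(t/2))$, so that $A'(t)=\frac12\tanh(t/2)$ and $A''(t)=\sigma'(t)\le e^{-|t|}$. Direct calculation gives
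$$\delta_{\psi_0}(t,s)=A(t)-A(s)-A'(s)(t-s).\tag{4}$$
Fix $\phi,\phi'\in B$. Write $x=|\phi-\phi'|$, $\phi_t=\phi'+t(\phi-\phi')$ and $\delta_\psi[y]=\delta_\psi(\ell_\phi(y),\ell_{\phi'}(y))$. Then
$$\delta_{\psi_0}[y]\le\min\Big\{x(1+|y|),\ Cx^2(1+|y|)^2\int_0^1e^{-|b_t\cdot y|}dt\Big\}.\tag{5}$$
For a bounded proximal term, convexity and A1 give
$$\psi\le C\psi_0,\qquad\delta_\psi(t,s)\le\|\psi\|\,|\sigma(t)-\sigma(s)|.\tag{6}$$
If $d\ge2$ and $U$ is uniform on the unit sphere, then for $s,R\ge0$,
$$\mathbb P(|\omega\cdot U|\le s)\le Cs,\qquad\mathbb E\,e^{-R|\omega\cdot U|}\le C/(1+R).\tag{7}$$

**Lemma 2.** *Suppose $\psi\le C\psi_0$. In (b) and (c), let $d\ge2$ and let $R\ge0$ be fixed.*

*(a) If $\omega=\omega'$, then $\delta_\psi[y]\le Cx^2$ for all $y$.*

*(b) $\mathbb E\,\delta_\psi[RU]\le C(1+R)x^2$. For a bounded proximal term, also $\mathbb E\,\delta_\psi[RU]\le Cx$.*

*(c) $\mathbb E\,\delta_\psi[RU]\ge c|\omega-\omega'|$ as soon as $R|\omega-\omega'|\ge C$.*

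*Proof.* In (a), formula (4) gives the bound $Cx^2(1+|z|)^2e^{-c|z|}$ with $z=\omega\cdot y$. Part (b) follows from (5)–(7) and $\sigma'(t)\le e^{-|t|}$.

For (c), let $\gamma$ be the angle between $\omega$ and $\omega'$. The projection of $U$ on their plane has a uniform direction, independent of its length. With probability at least $c\gamma$, it has length at least $1/2$ and lies in the middle third of the sector $\{\omega\cdot u>0>\omega'\cdot u\}$. If $R\gamma$ is large, we then have $\ell_\phi(RU)\ge1$ and $\ell_{\phi'}(RU)\le-1$, so that $\delta_\psi[RU]\ge\frac12\psi(1/e)>0$. ∎

### C. Consequences for the iteration

Let $P$ be near the model and $\phi^0\in B_0$. By (2) and Lemma 1, every run stays in $B_1$. Put
$$e_k=F_P(\phi^k)-F_P(\phi_P),\qquad s_k=|\omega^k-\omega_P| .$$
Note that $e_k$ is comparable to $|\phi^k-\phi_P|^2$.

**Lemma 3.** *(a) If $D_P(\phi,\phi')\le K|\phi-\phi'|^2+\eta$ on $B\times B$, then $e_k\le q^ke_0+\eta/(1-q)$, where $q<1$ depends only on $K$ and $\kappa$.*

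*(b) If $\psi\le C\psi_0$, then $\sum_{k\ge0}|\phi^k-\phi_P[\omega^k]|^2\le C$.*

*(c) If $\psi\le C\psi_0$, there are constants $M_0$ and $\xi\in(0,1/2)$ such that, for every $M\ge M_0$,*
$$e_k\le Ms_k^2\ \text{ and }\ |\omega^{k+1}-\omega^k|\le\xi s_k\quad\Longrightarrow\quad e_{k+1}\le Ms_{k+1}^2 .$$

*Proof.* For $\bar\phi\in B$ and $\tau\in[0,1]$, optimality and convexity give
$$e_{k+1}\le e_k-\tau\big(F_P(\phi^k)-F_P(\bar\phi)\big)+D_P\big(\phi^k+\tau(\bar\phi-\phi^k),\phi^k\big).\tag{8}$$
For (a), take $\bar\phi=\phi_P$ and $\tau=\min(1,\kappa/(4K))$. This gives $e_{k+1}\le(1-\tau/2)e_k+\eta$.

For (b), take $\bar\phi=\phi_P[\omega^k]$. By Lemma 2(a), the same calculation gives, for a constant $\tau>0$,
$$e_k-e_{k+1}\ge\frac\tau2\big(e_k-V_P(\omega^k)\big)\ge\frac{\tau\kappa}4\,|\phi^k-\phi_P[\omega^k]|^2 .$$
Summing over $k$ proves (b).

The same inequality and Lemma 1(c) give $e_{k+1}\le(1-\tau/2)e_k+Cs_k^2$. Under the hypothesis of (c), this is at most $(1-\tau/4)Ms_k^2$ if $M_0$ is large. It remains to choose $\xi$ with $(1-\xi)^2\ge1-\tau/4$. ∎

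Part (b) says that, whatever the outliers, all coordinates other than $\omega$ are nearly optimal at all but a bounded number of steps.

The next lemma is the standard analysis of a Bregman proximal method [11].

**Lemma 4.** *Let $\psi=\psi_0$, let $P$ be an empirical measure near the model, and put $A_P(\phi)=\int A(\ell_\phi)\,dP$. Then the run is unique, and*
$$\nabla A_P(\phi^k)-\nabla A_P(\phi^0)=-\sum_{j=1}^k\nabla F_P(\phi^j),\tag{9}$$
$$e_{j+k}\le D_P(\phi_P,\phi^j)/k .\tag{10}$$

*Proof.* By (4), $D_P$ is the Bregman divergence of the convex function $A_P$. The function minimized in (1) is thus strongly convex on $B$, and (9) is the sum of the first-order conditions. Moreover,
$$D_P(\phi_P,\phi^i)-D_P(\phi_P,\phi^{i+1})-D_P(\phi^{i+1},\phi^i)=\nabla F_P(\phi^{i+1})\cdot(\phi^{i+1}-\phi_P)\ge e_{i+1}.$$
Sum over $j\le i<j+k$ and use that $e_i$ is nonincreasing. ∎

## III. Convergence Properties of $\phi^k$ under Contamination

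In this section $d\ge2$.

### A. Arbitrary outliers

The first result uses only (2), so it also covers the two-step algorithm and inexact steps which satisfy (2).

**Proposition 1.** *Suppose that the proximal term is unbounded. Take any sample, any $\phi^0\in\Phi$ with $b^0\ne0$, any $k$ and any $\eta>0$. One can add $2(d-1)$ observations so that every sequence in $\Phi$ which starts at $\phi^0$ and satisfies (2) has*
$$\operatorname{dist}(b^j,\mathbb Rb^0)\le\eta\qquad\text{for all }j\le k .$$
*If $\psi(0+)=\infty$, as for EM, then $d-1$ observations suffice.*

*Proof.* Let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $(b^0)^\perp$, and let $N$ be the size of the enlarged sample. Since $F_P$ is bounded uniformly in $P$, inequality (2) gives, for each observation $y$,
$$\delta_\psi\big(\ell_{\phi^{j+1}}(y),\ell_{\phi^j}(y)\big)\le CN .\tag{11}$$

Suppose first that $\psi(0+)=\infty$. Add the points $Ru_l$, at which $\ell_{\phi^0}=\nu^0$. If $s$ stays bounded and $|t|\to\infty$, then $\delta_\psi(t,s)\to\infty$. By (11) and induction on $j$, the number $\ell_{\phi^j}(Ru_l)$ is bounded independently of $R$. Hence $b^j\cdot u_l=O(1/R)$.

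Suppose now that $\psi(t)/t\to\infty$. Add the points $\sqrt R\,\omega^0\pm Ru_l$, at which $\ell_{\phi^0}\to+\infty$ as $R\to\infty$. If $s\to+\infty$ and $t$ stays bounded above, then $z=\sigma(-t)/\sigma(-s)\to\infty$ and $\delta_\psi(t,s)\ge\sigma(-t)\psi(z)/z\to\infty$. By (11) and induction, $\ell_{\phi^j}\to+\infty$ at each added point, uniformly over the sequences. For large $R$ it is positive for both signs, which means $R|b^j\cdot u_l|\le\sqrt R\,|b^j|+|\nu^j|$. ∎

For a large sample from $P^*$, these few points move the estimator by $O(1/n)$. Yet the iterates keep the direction of the initial guess for $k$ steps. A bounded proximal term does better, but it still loses a square root.

**Proposition 2.** *Suppose that the proximal term is bounded. Let $P'$, for instance the empirical measure of the clean data, satisfy $\Delta(P')\le\Delta_0/2$ and $\int|y|^2dP'\le L$. Let $P=(1-\varepsilon)P'+\varepsilon Q$ with $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. With constants which may depend on $L$:*

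*(a) For every $Q$, every run from $B_0$ satisfies $|\phi^k-\phi_P|\le C(q^k+\sqrt\varepsilon)$.*

*(b) There is $\phi^0\in B_0$ such that, for every $k$, some point mass $Q$ makes every run from $\phi^0$ satisfy $|\phi^j-\phi_P|\ge c\sqrt\varepsilon$ for all $j\le k$.*

*Proof.* *Part (a).* By (5) and (6), $D_P\le C(1+L)|\phi-\phi'|^2+\varepsilon\|\psi\|$. Apply Lemma 3(a).

*Part (b).* Obtain $\phi^0$ from $\phi_{P'}$ by rotating $b_{P'}$ through an angle $\eta\sqrt\varepsilon$. Let $u$ be a unit vector orthogonal to $b^0$ in the plane of rotation, and let $Q$ be the point mass at $Ru$. Put $\gamma=\psi(0+)\min_\Phi\sigma(-|\nu|)>0$. Since $|\phi_P-\phi_{P'}|\le C\varepsilon$, we have $e_0\le C(\eta\sqrt\varepsilon+\varepsilon)^2$. Choose $\eta$ and then $\varepsilon_0$ so that $e_0\le\gamma\varepsilon/2$.

We show by induction that $t_j=\ell_{\phi^j}(Ru)$ tends to $\nu^0$ as $R\to\infty$, for any choice of runs. We have $t_0=\nu^0$. Suppose $t_j\to\nu^0$. By (2), $\delta_\psi(t_{j+1},t_j)\le\gamma/2$. Thus $t_{j+1}$ stays bounded, since $|t_{j+1}|\to\infty$ along a subsequence would give a lower limit of at least $\gamma$.

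Define $\phi'$ by adding $(t_j-t_{j+1})u/R$ to the component $b$ of $\phi^{j+1}$. Then $\ell_{\phi'}(Ru)=t_j$ and $|\phi'-\phi^{j+1}|\to0$. Optimality in (1) gives
$$\varepsilon\,\delta_\psi(t_{j+1},t_j)\le F_P(\phi')-F_P(\phi^{j+1})+(1-\varepsilon)\big[D_{P'}(\phi',\phi^j)-D_{P'}(\phi^{j+1},\phi^j)\big].$$
The right side tends to zero, because $F_P$ is uniformly Lipschitz and $D_{P'}$ is uniformly continuous. Hence $t_{j+1}\to\nu^0$.

It follows that $u\cdot b^j=(t_j-\nu^j)/R\to0$, whereas $|u\cdot b_P|\ge c\eta\sqrt\varepsilon-C\varepsilon$. Decreasing $\varepsilon_0$ if necessary, we obtain (b). ∎

### B. Random outliers

The outliers above were placed with knowledge of $\phi^0$. We now draw them at random.

- **A2.** The $Y_i$ are i.i.d. with law $P=(1-\varepsilon)P^*+\varepsilon Q$, where $\varepsilon>0$ and $\Delta(P)\le\Delta_0/2$. Here $Q$ is the law of $RU$, with $R\ge0$ independent of the uniform direction $U$.
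- **A3.** $\mathbb P(R>t)\sim\beta t^{-\alpha}$ as $t\to\infty$, for some $\beta>0$ and $\alpha\in(0,1)$.

By (3), the condition on $\Delta(P)$ holds for all small $\varepsilon$, whatever $Q$. Under A2, constants may also depend on $P$ and $\phi^0$. Almost surely, $P_n$ is eventually near the model. Lemma 1(b) and the central limit theorem give $\hat\phi_n-\phi_P=O_{\mathbb P}(n^{-1/2})$.

Since $P^*\le C\,\mathcal N(0,4I)$, the law $P$ is at most a constant times the isotropic law $\frac12(Q+\mathcal N(0,4I))$. We denote the radius of the latter by $\tilde R$, and use it with (7) to bound expectations.

Run (1) with $P_n$ from a fixed $\phi^0\in B_0$. Define
$$T_n=\min\{k:|\phi^k-\hat\phi_n|\le n^{-1/2}\},\qquad T_n(r)=\min\{k:e_k\le r^2\}.$$
Thus $T_n$ is the number of steps needed to bring the numerical error down to the order of the sampling error.

**Proposition 3.** *Assume A2, $\psi=\psi_0$ and $\omega^0\ne\omega_P$.*

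*(a) If $\mathbb ER<\infty$, then $T_n=O_{\mathbb P}(\log n)$.*

*(b) If $\mathbb ER=\infty$, then almost surely $T_n/\log n\to\infty$, and $\omega^k\to\omega^0$ as $n\to\infty$ for every fixed $k$.*

*(c) Under A3, both $T_n/n^{1/\alpha-1}$ and its inverse are bounded in probability. Moreover, for every $\eta>0$,*
$$\lim_{r\to0}\limsup_{n\to\infty}\mathbb P\big(|T_n-T_n(r)|>\eta\,n^{1/\alpha-1}\big)=0 .\tag{12}$$

*Proof.* We begin with an upper bound used in (a) and (c). Put
$$v(y)=|\omega_P\cdot y|/|y|,\quad v(0)=1,\qquad W(y)=(1+|y|)^2e^{-|b_P\cdot y|/2}.$$
Fix $r>0$ and let $r_j=2^{-j}r$. Let $J=O(\log n)$ be the first index with $r_J^2\le\kappa/(2n)$. For large $n$, we have $T_n(r)\le T_n\le T_n(r_J)$.

Work on the event $|\hat\phi_n-\phi_P|\le Kn^{-1/2}$, whose probability is close to one for large $K$. For $j<J$, both $\hat\phi_n$ and the iterate at time $T_n(r_j)$ lie within $O_K(r_j)$ of $\phi_P$. If $v(y)>C_Kr_j$, with $C_K$ large, then $|b\cdot y|\ge|b_P\cdot y|/2$ on the segment joining them. Use the second bound in (5) for these $y$, and the first for the others. Then (10) bounds $T_n(r_{j+1})-T_n(r_j)$, and summation gives
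$$T_n-T_n(r)\le J+\frac{C_K}n\sum_{j<J}\sum_{i=1}^n\Big[\frac{1+|Y_i|}{r_j}\mathbf 1\{v(Y_i)\le C_Kr_j\}+W(Y_i)\Big].\tag{13}$$
If $r$ is a large enough constant, then $T_n(r)=0$.

*Part (a).* By (7), each bracket in (13) has expectation at most $C_K\mathbb E(1+\tilde R)<\infty$.

*Part (b).* We claim that for every $K$, almost surely for large $n$,
$$D_{P_n}(\phi,\phi')\ge K|\omega-\omega'|^2\quad\text{on }B\times B.\tag{14}$$
For $\phi\in B$ and $L>1$, consider the quadratic form on $\mathbb R^d\times\mathbb R$
$$H_{P,\phi}(z,\zeta)=\int_{|y|\le L}A''(\ell_\phi(y))\,(z\cdot y+\zeta)^2\,dP(y).$$
It is positive definite, uniformly on $B$. By the uniform law of large numbers, eventually $H_{P_n,\phi}\ge\frac12H_{P,\phi}$ for all $\phi\in B$.

Let $z^\perp$ be the component of $z$ orthogonal to $\omega$. Changing the sign of the corresponding component of $y$ preserves $Q$ and $\ell_\phi$. Therefore
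$$H_{P,\phi}(z,\zeta)\ge\varepsilon|z^\perp|^2\,\mathbb E\big[R^2U_2^2A''(\rho RU_1+\nu);R\le L\big]\ge c|z^\perp|^2\,\mathbb E[R;1\le R\le L].$$
The last step restricts to $|U_1|\le1/(2R)$, and $c$ does not depend on $L$. At the point $\phi_t$ of the segment from $\phi'$ to $\phi$, the vector $z=b-b'$ has
$$|z^\perp|=\rho\rho'\sin\angle(\omega,\omega')/|b_t|\ge c|\omega-\omega'| .$$
Taylor's formula in (4) now gives (14), on taking $L$ large.

By (2) and (14), $|\omega^{k+1}-\omega^k|^2\le e_k/K$. Since $K$ is arbitrary, $\omega^k\to\omega^0$ for fixed $k$.

Here $s_k=|\omega^k-\hat\omega_n|$, and $s_0\to|\omega^0-\omega_P|>0$. So eventually $e_0\le Ms_0^2$ for a deterministic $M\ge M_0$. If $K\ge M/\xi^2$, Lemma 3(c) gives by induction
$$e_k\le Ms_k^2,\qquad s_k\ge s_0\big(1-\sqrt{M/K}\big)^k\qquad\text{for all }k.$$
As $|\phi^k-\hat\phi_n|\ge cs_k$, we get $\liminf T_n/\log n\ge c\sqrt{K/M}$. Let $K\to\infty$.

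*Part (c).* Summed over $j$, the first terms of the brackets in (13) are at most $C_KZ_i$, where
$$Z_i=\frac{1+|Y_i|}{v(Y_i)}\,\mathbf 1\{v(Y_i)\le C_Kr\}.$$
By A3 and (7), $\mathbb P(Z_i>x)\le C_Kr^{1-\alpha}x^{-\alpha}$ for all $x>0$. Hence, for every $L>0$,
$$\mathbb P\Big(\sum_iZ_i>Ln^{1/\alpha}\Big)\le n\,\mathbb E\min\Big(1,\frac{Z_1}{Ln^{1/\alpha}}\Big)\le C_Kr^{1-\alpha}L^{-\alpha}.$$
Next, take $\alpha<p<(1+\alpha)/2$. By (7), $\mathbb EW(Y_1)^p\le C\,\mathbb E(1+\tilde R)^{2p-1}<\infty$. Since $p<1$, we obtain $\sum_iW(Y_i)=O_{\mathbb P}(n^{1/p})$, so the terms $W$ contribute $o_{\mathbb P}(n^{1/\alpha-1})$ to (13). This proves (12) and the upper bound on $T_n$.

For the lower bound, choose an open cap of unit vectors $u$ on which $b_P\cdot u\ge c$ and $b^0\cdot u\le-c$. Take the scalar product of (9) with $\phi^k-\phi^0$ at $k=T_n$:
$$\frac1n\sum_i\big[A'(\ell_{\phi^k}(Y_i))-A'(\ell_{\phi^0}(Y_i))\big]\big[\ell_{\phi^k}(Y_i)-\ell_{\phi^0}(Y_i)\big]\le CT_n .$$
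Every term is nonnegative. Since $\phi^{T_n}\to\phi_P$, a term is eventually at least $c|Y_i|$ if $|Y_i|\ge C$ and $Y_i/|Y_i|$ lies in the cap. By A3, the largest such $|Y_i|$, divided by $n^{1/\alpha}$, has a Fréchet limit law. ∎

The first moment is thus the exact threshold, for every fixed small $\varepsilon>0$. With a bounded proximal term the algorithm does move, but the geometric rate is lost.

**Proposition 4.** *Assume A2 and a bounded proximal term. Almost surely, for all $k\ge1$:*

*(a) If $\mathbb ER<\infty$, then $\limsup_n|\phi^k-\hat\phi_n|\le Cq^k$.*

*(b) Under A3, $\limsup_n|\phi^k-\hat\phi_n|\le Ck^{-\alpha/(1-\alpha)}$.*

*(c) Under A3, for every $M_1$ there is $r>0$ such that, if $0<|\phi^0-\phi_P|\le\min(r,M_1|\omega^0-\omega_P|)$, then $\liminf_n|\phi^k-\hat\phi_n|\ge ck^{-\alpha/(1-\alpha)}$.*

*Proof.* Almost surely, $F_{P_n}$ and $D_{P_n}$ converge uniformly to $F_P$ and $D_P$. Every limit point of $(\phi^0,\dots,\phi^k)$ as $n\to\infty$ is therefore the beginning of a run for $P$. It suffices to bound $|\phi^k-\phi_P|$ uniformly over such runs.

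*Part (a).* Apply Lemmas 2(b) and 3(a).

*Part (b).* Integrating Lemma 2(b) and (c) over the radius gives, on $B\times B$,
$$c|\omega-\omega'|^{1+\alpha}\le D_P(\phi,\phi')\le C|\phi-\phi'|^{1+\alpha}.\tag{15}$$
Let $\gamma=(1-\alpha)/(2\alpha)$. In (8), take $\bar\phi=\phi_P$ and $\tau=ce_k^\gamma$ with $c$ small. This gives $e_{k+1}\le e_k-ce_k^{1+\gamma}$, and hence $e_k\le Ck^{-1/\gamma}$.

*Part (c).* We have $e_0\le Ms_0^2$ for some $M\ge M_0$ depending on $M_1$. If $e_k\le Ms_k^2$, then (2) and (15) give
$$|\omega^{k+1}-\omega^k|\le Ce_k^{1/(1+\alpha)}\le C\sqrt M\,s_k\,e_0^{(1-\alpha)/(2+2\alpha)}\le\xi s_k,$$
provided $r$ is small. By Lemma 3(c), $e_k\le Ms_k^2$ and $s_{k+1}\ge s_k/2$ for all $k$.

Let $x_j=4^{-j}s_0$, and let $k_j$ be the first index with $s_k\le x_j$. It is finite by (b), and $s_{k_j}\ge x_j/2$. Hölder's inequality, (2) and (15) give
$$\frac{x_j}4\le\sum_{k_j\le k<k_{j+1}}|\omega^{k+1}-\omega^k|\le k_{j+1}^{\alpha/(1+\alpha)}\,(CMx_j^2)^{1/(1+\alpha)} .$$
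Thus $x_j\ge ck_{j+1}^{-\alpha/(1-\alpha)}$. For $k_{j+1}\le k<k_{j+2}$ we deduce $s_k>x_j/16\ge ck^{-\alpha/(1-\alpha)}$. For $k<k_1$ we have $s_k>s_0/4$. ∎

### C. A weighted proximal term

The preceding effects disappear if each observation receives in the proximal term the weight that it has in the estimating equation. Replace $D_P$ in (1) by
$$\tilde D_P(\phi,\phi')=\int p_{\phi'}^a\,\delta_\psi(\ell_\phi,\ell_{\phi'})\,dP .$$
The algorithm still decreases $F_P$ and remains invariant under reparametrization. For $a=0$ the weight is one, so the usual proximal term is recovered.

**Proposition 5.** *Suppose $\psi(t)\le C(t^p+t^{-p})$ for some $p>0$, as holds for every Cressie–Read function. For every $P$ near the model, every weighted run from $B_0$ satisfies $|\phi^k-\phi_P|\le Cq^k$, with $C$ and $q$ independent of $P$. In particular, $T_n\le C\log n$ whenever $n\ge2$ and $P_n$ is near the model.*

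*Proof.* We have $\psi(e^z)\le Cz^2e^{p|z|}$, and $\log\sigma$ is 1-Lipschitz. Hence $\delta_\psi(t,s)\le C(t-s)^2e^{p|t-s|}$. Also $p_{\phi'}^a(y)\le Ce^{-a|y|^2/4}$. So the integrand of $\tilde D_P$ is at most $C|\phi-\phi'|^2$, uniformly in $y$. The proof of Lemma 3(a) applies with $\eta=0$. ∎

## IV. Examples

### A. The univariate mixture

If $d=1$, the direction $\omega$ is constant on $B$. For $\psi_0$, or for a bounded proximal term, Lemmas 2(a) and 3(a) give $|\phi^k-\phi_P|\le Cq^k$ uniformly over $P$ near the model and $\phi^0\in B_0$. No weighting is needed, and univariate experiments in this regime cannot reveal the effects of Section III.

### B. The planar mixture: a formula for the number of iterations

Let $d=2$ and $\psi=\psi_0$, and assume A2. Take the first axis along $b^*$, and write
$$\omega=(\cos\theta,\sin\theta),\qquad\omega^\perp(\theta)=(-\sin\theta,\cos\theta).$$
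We identify $\omega$ with $\theta$. The directions of $B_1$ form an interval $I\subset[-\pi/8,\pi/8]$. Suppose $\theta^0<\theta_P$; the opposite case is symmetric.

By Lemma 1(c), there is a continuous function $f$ on $I$ such that
$$\nabla F_P(\phi_P[\theta])=\big(-f(\theta)\,\omega^\perp(\theta),\,0,\,0\big).$$
It is the force with which the criterion turns the separating line. Convexity gives $V_P(\theta)\le f(\theta)\rho_P\sin(\theta_P-\theta)$, so that
$$f(\theta)\ge c(\theta_P-\theta)\quad\text{on }[\theta^0,\theta_P].\tag{16}$$
Also, $V_P$ is strictly decreasing on this interval, because the segment from $\phi_P[\theta]$ to $\phi_P$ passes through every intermediate direction.

Write $Y_i=\pm|Y_i|\,\omega^\perp(\vartheta_i)$ with $\vartheta_i\in[-\pi/2,\pi/2)$. A remote observation changes class approximately when $\theta$ passes through $\vartheta_i$.

**Proposition 6.** *Under A2 and A3,*
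$$T_n=\frac1n\sum_{i:\ \theta^0<\vartheta_i<\theta_P}\frac{|Y_i|}{f(\vartheta_i)}+o_{\mathbb P}\big(n^{1/\alpha-1}\big).\tag{17}$$
*Moreover, $T_n/n^{1/\alpha-1}$ converges in law to the positive $\alpha$-stable variable $S$ with*
$$\mathbb E\,e^{-sS}=\exp\Big(-s^\alpha\,\frac{\varepsilon\beta\,\Gamma(1-\alpha)}\pi\int_{\theta^0}^{\theta_P}f(\theta)^{-\alpha}d\theta\Big),\qquad s\ge0 .$$

The integral is finite by (16). Formula (17) says that each remote observation swept by the separating line costs $|Y_i|/(nf(\vartheta_i))$ iterations.

The proof rests on a deterministic lemma. Given numbers $t_n\to\infty$, let $\Lambda_n$ be the measure on $[-\pi/2,\pi/2]$ which puts mass $|Y_i|/(nt_n)$ at each $\vartheta_i$. For $0<r^2<V_P(\theta^0)$, define $\theta_r\in(\theta^0,\theta_P)$ by $V_P(\theta_r)=r^2$.

**Lemma 5.** *Consider deterministic samples of sizes $n\to\infty$ such that $F_{P_n}\to F_P$ in $\mathcal C^2$ and $\Lambda_n\to\Lambda$ weakly. Suppose that the finite measure $\Lambda$ has full support and no atom at $\theta^0$ or $\theta_r$. Then*
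$$\frac{T_n(r)}{t_n}\to t^*:=\int_{\theta^0}^{\theta_r}\frac{d\Lambda}f .$$

*Proof.* We follow one coordinate of (9), namely
$$\zeta_n(\phi):=\frac1{t_n}\frac{\partial A_{P_n}}{\partial b_2}(\phi)=\frac1{2nt_n}\sum_i|Y_i|\cos\vartheta_i\,\tanh\frac{\rho|Y_i|\sin(\theta-\vartheta_i)\pm\nu}2 .$$

*Step 1: $\zeta_n$ determines the direction.* Put
$$G(\theta)=\frac12\int\operatorname{sgn}(\theta-\vartheta)\cos\vartheta\,d\Lambda(\vartheta).$$
This function is strictly increasing on $I$. So there is a continuous nondecreasing $\Theta:\mathbb R\to I$ which equals $\theta$ on $[G(\theta-),G(\theta+)]$ for each $\theta\in I$.

Take points $\phi_n\in B_1$ whose directions tend to $\theta$. The observations with $|Y_i|\le\sqrt{t_n}$ contribute $o(1)$ to $\zeta_n(\phi_n)$ and to the mass of $\Lambda_n$. For the others, the hyperbolic tangent tends to $\operatorname{sgn}(\theta-\vartheta_i)$, uniformly for $\vartheta_i$ outside any neighborhood of $\theta$. Thus all limit points of $\zeta_n(\phi_n)$ lie in $[G(\theta-),G(\theta+)]$. By compactness,
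$$\sup_{\phi\in B_1}|\theta-\Theta(\zeta_n(\phi))|\to0,\qquad\zeta_n(\phi^0)\to G(\theta^0).\tag{18}$$

*Step 2: the limiting equation.* Put $z_n(t)=\zeta_n(\phi^{\lfloor tt_n\rfloor})$. By (9),
$$z_n(t)=z_n(0)-\frac1{t_n}\sum_{j=1}^{\lfloor tt_n\rfloor}\frac{\partial F_{P_n}}{\partial b_2}(\phi^j).$$
By Lemma 3(b) and the Cauchy–Schwarz inequality, replacing $\phi^j$ by $\phi_{P_n}[\theta^j]$ changes the right side by at most $C\sqrt{t/t_n}$. By Lemma 1(c),
$$-\frac{\partial F_{P_n}}{\partial b_2}(\phi_{P_n}[\theta])\to f(\theta)\cos\theta\quad\text{uniformly on }I.$$
Let $h(z)=f(\Theta(z))\cos\Theta(z)$, a bounded and uniformly continuous function. Using (18), we obtain, locally uniformly in $t$,
$$z_n(t)=G(\theta^0)+\int_0^th(z_n(s))\,ds+o(1).$$
By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $z_n$ converges locally uniformly to a solution of $\dot z=h(z)$, $z(0)=G(\theta^0)$. We argue along it.

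By (16), $h>0$ on $[G(\theta^0),G(\theta_P-))$. Hence $z$ crosses $G(\theta_r)$, with positive speed, at time
$$\int_{G(\theta^0)}^{G(\theta_r)}\frac{dz}{h(z)}=\int_{\theta^0}^{\theta_r}\frac{dG(\theta)}{f(\theta)\cos\theta}=t^* .$$
Here we used that $\Theta$ maps Lebesgue measure on this range to $dG=\cos\theta\,d\Lambda$.

*Step 3: the hitting time.* Since $G$ is continuous at $\theta_r$, we have $\Theta(z(t))<\theta_r$ for $t<t^*$. For such $t$ and large $n$, (18) gives $e_k\ge V_{P_n}(\theta^k)>r^2$ for all $k\le tt_n$. Thus $\liminf T_n(r)/t_n\ge t^*$.

Now take $t^*<t<t'$, with $t'$ close to $t^*$. On $[t,t']$ we have $\theta_r<\Theta(z)<\theta_P$. By Lemma 3(b), some $k\in[tt_n,t't_n]$ satisfies $|\phi^k-\phi_{P_n}[\theta^k]|^2=O(1/t_n)$. For this $k$ and large $n$, $e_k=V_{P_n}(\theta^k)+o(1)<r^2$. Thus $\limsup T_n(r)/t_n\le t^*$. ∎

*Proof of Proposition 6.* Take $t_n=n^{1/\alpha-1}$. By A3, $1-\mathbb Ee^{-sR}$ is at most $Cs^\alpha$ for all $s>0$, and is equivalent to $\beta\Gamma(1-\alpha)s^\alpha$ as $s\to0$. For the radius of $\mathcal N(0,4I)$, the same quantity is at most $C\min(1,s)$.

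Under an isotropic law, $\vartheta_i$ is uniform and independent of $|Y_i|$. Dominated convergence therefore gives, for every measurable $w\ge0$ with $\int w^\alpha<\infty$,
$$\mathbb E\exp\Big(-\int w\,d\Lambda_n\Big)\to\exp\Big(-\frac{\varepsilon\beta\,\Gamma(1-\alpha)}\pi\int w(\vartheta)^\alpha d\vartheta\Big).\tag{19}$$
Convergence of Laplace functionals implies convergence in law of random measures [17, Ch. 4]. So $\Lambda_n$ converges in law to the Stieltjes measure $\Lambda$ of an $\alpha$-stable subordinator. Almost surely, $\Lambda$ has full support and no atom at $\theta^0$ or $\theta_r$.

We now transfer Lemma 5 to the random samples. Fix $\eta>0$. Consider the finite measures $\Lambda'$ such that every sample of size $n\ge j$ with $\Lambda_n=\Lambda'$ and $\|F_{P_n}-F_P\|_{\mathcal C^2}\le1/j$ satisfies
$$\Big|\frac{T_n(r)}{t_n}-\int_{\theta^0}^{\theta_r}\frac{d\Lambda_n}f\Big|\le\eta .\tag{20}$$
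Let $O_j$ be the interior of this set for the weak topology. The sets $O_j$ increase with $j$. Their union contains every measure satisfying the hypotheses of Lemma 5, since otherwise a sequence of samples would contradict the lemma. By the portmanteau theorem,
$$\liminf_n\mathbb P(\Lambda_n\in O_j)\ge\mathbb P(\Lambda\in O_j)\to1\quad\text{as }j\to\infty .$$
Hence (20) holds with probability tending to one.

Finally, let $r\to0$, so that $\theta_r\to\theta_P$. The difference $(T_n-T_n(r))/t_n$ is negligible by (12). So is $\int_{\theta_r}^{\theta_P}d\Lambda_n/f$, by (16) and (19). This proves (17). The limit law is (19) with $w=s\mathbf 1_{(\theta^0,\theta_P)}/f$. ∎

### C. Cauchy outliers

Keep the planar setting and let $Q$ be the standard bivariate Cauchy law, for which $\mathbb P(R>t)=(1+t^2)^{-1/2}$. Proposition 3(b) applies, so $T_n/\log n\to\infty$.

The cost of a fixed accuracy can also be calculated. Take $t_n=\log n$. For continuous $w\ge0$, the variables $X_i=|Y_i|w(\vartheta_i)$ satisfy $t\,\mathbb P(X_i>t)\to\frac\varepsilon\pi\int w$. By the weak law of large numbers with truncation at $n\log n$, the ratio $\sum X_i/(n\log n)$ has the same limit in probability. Thus $\Lambda_n\to\frac\varepsilon\pi d\vartheta$ in probability, and the argument leading to (20) gives
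$$\frac{T_n(r)}{\log n}\to\frac\varepsilon\pi\int_{\theta^0}^{\theta_r}\frac{d\theta}{f(\theta)}\quad\text{in probability.}$$

## V. Conclusions

In dimension at least two, the robustness of the minimum density power divergence estimator does not pass to its proximal-point algorithm, and no choice of $\psi$ satisfying A1 restores it. With the proximal term of EM and tail index $\alpha<1$, the running time in the plane is asymptotically a weighted sample mean, and it is dominated by the outliers which the estimator ignores. Weighting the proximal term by $p_{\phi^k}^a$ gives a geometric rate which is uniform over the contamination.

These results concern two Gaussian components with known covariance, and, apart from Proposition 1, the one-step algorithm started near the true parameter. For $d\ge3$ we have determined the order of $T_n$ but not a limit law. Mixtures with more components or unknown covariances are not treated.

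## References

[1] A. P. Dempster, N. M. Laird and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 39, 1977.

[2] S. Chrétien and A. O. Hero, "Kullback proximal algorithms for maximum-likelihood estimation," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[3] P. Tseng, "An analysis of the EM algorithm and entropy-like proximal point methods," *Math. Oper. Res.*, vol. 29, 2004.

[4] D. Al Mohamad and M. Broniatowski, "A proximal point algorithm for minimum divergence estimators with application to mixture models," *Entropy*, vol. 18, 2016.

[5] D. Al Mohamad and M. Broniatowski, "Two iterative proximal-point algorithms for the calculus of divergence-based estimators with application to mixture models," arXiv:1607.02472, 2016.

[6] A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones, "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, vol. 85, 1998.

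[7] S. Balakrishnan, M. J. Wainwright and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," *Ann. Statist.*, vol. 45, 2017.

[8] F. Kunstner, R. Kumar and M. Schmidt, "Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent," *Proc. AISTATS*, 2021.

[9] L. Li and A. N. Vidyashankar, "Divergence-minimization for latent-structure models: Monotone operators, contraction guarantees, and robust inference," arXiv:2511.17974, 2025.

[10] P.-L. Cauvin and P. Mertikopoulos, "Bregman meets Lévy: Stochastic mirror descent with heavy-tailed noise in continuous and discrete time," arXiv:2606.03769, 2026.

[11] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, 1993.

[12] M. Burger, G. Gilboa, S. Osher and J. Xu, "Nonlinear inverse scale space methods," *Commun. Math. Sci.*, vol. 4, 2006.

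[13] J.-P. Bouchaud, "Weak ergodicity breaking and aging in disordered systems," *J. Physique I*, vol. 2, 1992.

[14] M. P. Windham, "Robustifying model fitting," *J. Roy. Statist. Soc. B*, vol. 57, 1995.

[15] H. Fujisawa and S. Eguchi, "Robust estimation in the normal mixture model," *J. Statist. Plann. Inference*, vol. 136, 2006.

[16] Y. Qin and C. E. Priebe, "Maximum L$q$-likelihood estimation via the expectation-maximization algorithm: A robust estimation of mixture models," *J. Amer. Statist. Assoc.*, vol. 108, 2013.

[17] O. Kallenberg, *Random Measures, Theory and Applications*. Springer, 2017.
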